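\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{axiom}{Axiom}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem*{definition*}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\mt}{\leftrightarrow}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Av}{Av}

\begin{document}

\title{\bf\Large Probability from Background Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study preferences over monetary acts when no probability is given. Two events are \emph{unrelated} if holding a bet on one never changes the value of a bet on the other. Suppose that certainty equivalents exist and do not depend on wealth, that portfolios of bets on unrelated events are also valued separately, and that continuity, nondegeneracy and solvability conditions hold. We prove a dichotomy: either the certainty equivalent is quadratic, or there is a unique nonatomic probability under which the unrelated events are exactly the independent ones. Quadratic preferences are never monotone. For monotone preferences the axioms therefore produce a subjective probability together with its product rule, and we characterize all preferences that satisfy them. Neither the sure-thing principle nor an ordering of events by likelihood is assumed.
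\end{abstract}

\section{Introduction}

When can two risks be evaluated one at a time? The usual answer is that they should be independent. An insurer prices independent policies separately, and an investor with constant absolute risk aversion (CARA) can ignore an independent background risk. Mu, Pomatto, Strack and Tamuz (2024) determine how far this practice extends. On a given nonatomic probability space, the certainty equivalents that respect stochastic dominance and add over independent risks are the averages of
\begin{equation}\label{eq:K}
K_a(X)=\frac1a\log\E\big[\ee^{aX}\big]
\end{equation}
and of its limits at $a=0$ and $a=\pm\infty$.

This answer presupposes a probability. But the judgment that two risks can be treated separately often comes first. A firm that is unwilling to state the odds of a drought, or of losing a lawsuit, may still let two departments insure these risks without consulting each other. Such behavior defines a relation between events. There is no evident reason why this relation should be described by a probability, or why it should have anything to do with multiplication.

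In this paper we show that, under the axioms below and with one family of exceptions, it is so described. Our primitive is a preference over bounded monetary acts on a measurable space. We call two events \emph{unrelated} if the value of a bet on one is the same whether or not the decision maker holds a bet on the other. The central axiom is a subjective form of invariance to background risk: when bets are unrelated pair by pair, a portfolio of the first kind is unaffected by a portfolio of the second kind. We also assume wealth-independent certainty equivalents and continuity. Finally, disjoint non-null events must be related, and a solvability condition ensures that there are enough unrelated events. None of the axioms compares the likelihoods of two events.

Our main result (Theorem~\ref{thm:main}) is that these axioms leave two possibilities. The certainty equivalent may be \emph{quadratic}, that is, the sum of a linear term and a generalized variance. In this case unrelatedness is a kind of orthogonality, and need not agree with independence under any probability. In every other case there is a unique nonatomic probability $P$ such that
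\[
A\text{ and }B\text{ are unrelated}\quad\Longleftrightarrow\quad P(A\cap B)=P(A)P(B).
\]
Thus, within our axioms, stochastic independence is the only notion of separability that a non-quadratic valuation can have.

\medskip

Quadratic preferences violate monotonicity, as the mean-variance criterion does. So a decision maker who satisfies the axioms and prefers more money in every state has a subjective probability. Theorem~\ref{thm:monotone} characterizes these decision makers. Their certainty equivalents are exactly those of the form
\[
\Phi(X)=\E[qX]+\int K_a(X)\,\dd\mu(a),
\]
where expectations are taken under $P$, the state weight $q$ is non-negative, and $\mu$ is a measure on $\R\setminus\{0\}$ that is not symmetric about zero. All three objects are unique. Savage's axiom P4 holds exactly when $q$ is constant, in which case $\Phi$ is a monotone additive statistic in the sense of Mu et al.\ (2024). Their representation, for asymmetric mixing measures with no mass at infinity, thus has a fully subjective foundation.

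The dichotomy also shows where ambiguity aversion can survive. A quadratic decision maker can satisfy all of our axioms and display Ellsberg's two-urn pattern at every stake, while a monotone one cannot (Proposition~\ref{prop:bets}). Lastly, for decision makers who value hedging, we replace solvability by the requirement that unrelatedness not depend on the size of the stakes (Theorem~\ref{thm:hedging}).

\subsection{Related Literature}

Derivations of subjective probability usually begin with likelihood. Savage (1954) orders events by the willingness to bet on them and imposes the sure-thing principle. Machina and Schmeidler (1992) drop that principle and strengthen the axiom on likelihood, and Chew and Sagi (2006) start from exchangeable events. In de Finetti (1937), values add for all pairs of bets, which forces risk neutrality. Here values add only for some pairs, and the probability is recovered from which pairs these are.

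Independence has received less attention. Mongin (2020) points out that Savage's axioms are silent about it, and derives the independence of two sources of uncertainty that are specified in advance. Luce and Narens (1978) and Suppes and Alechina (1994) treat qualitative independence alongside an ordering. Chen, Rubin and Vitale (1997) show that a nonatomic probability is determined by its independent pairs of events. That is the uniqueness part of Theorem~\ref{thm:main}; our concern is existence.

The work closest to ours is Mu et al.\ (2024), whose representation theorem we use to prove Theorem~\ref{thm:monotone}. We also borrow their device of adding an auxiliary risk and then cancelling it. Fritz (2020), Fritz, Mu and Tamuz (2019) and Whitmeyer (2026) extend that theory to other domains, and Mattner (1999) studies additive statistics without monotonicity. In all of these papers the probability is given.

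The idea of letting a utility function define its own orthogonality relation appears in Chambers and Echenique (2020), whose axioms on $\R^n$ lead to quadratic utility. See also Gudder and Strawther (1975) on orthogonally additive functions. Our dichotomy contains both the quadratic and the probabilistic solutions. The step of our proof that turns a relation into a bilinear form is in the spirit of Birkhoff and von Neumann (1936).

\medskip

Section~\ref{sec:model} presents the axioms and the dichotomy, and \S\ref{sec:monotone} treats monotone preferences. Section~\ref{sec:overview} outlines the main argument. All proofs are in the appendix.

\section{Revealed Independence}\label{sec:model}

\subsection{Domain and Axioms}

Let $(\Omega,\cF)$ be a measurable space. An \emph{act} is a bounded measurable function $X\colon\Omega\to\R$, interpreted as a monetary payoff, and real numbers are identified with constant acts. A \emph{bet} on an event $A$ is an act $s1_A$ with $s\in\R$. The primitive is a complete and transitive relation $\succeq$ on acts.

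\begin{axiom}[Certainty Equivalents]\label{ax:ce}
Larger constants are strictly preferred, and every act $X$ is indifferent to some constant $\Phi(X)$. For every constant $c$, $X\succeq Y$ if and only if $X+c\succeq Y+c$.
\end{axiom}

So $\Phi$ represents $\succeq$, and $\Phi(X+c)=\Phi(X)+c$. The \emph{interaction} of two acts is
\[
I(X,Y)=\Phi(X+Y)-\Phi(X)-\Phi(Y).
\]
It is the amount by which holding $Y$ changes the price at which the decision maker would sell $X$.

\begin{definition*}
Events $A$ and $B$ are \emph{unrelated}, written $A\perp B$, if $I(s1_A,t1_B)=0$ for all $s,t\in\R$.
\end{definition*}

The next axiom says that risks which can be ignored one by one can be ignored together.

\begin{axiom}[Invariance to Background Risk]\label{ax:inv}
Let $A_1,\dots,A_n$ be disjoint, let $B_1,\dots,B_m$ be disjoint, and suppose $A_i\perp B_j$ for all $i,j$. If $X$ and $Y$ are sums of a constant and of bets on the $A_i$, and $Z$ is a sum of bets on the $B_j$, then $X\succeq Y$ if and only if $X+Z\succeq Y+Z$.
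\end{axiom}

\begin{axiom}[Continuity]\label{ax:cont}
If $(X_n)$ and $(Y_n)$ are uniformly bounded and $X_n-Y_n\to0$ pointwise, then for every $\eps>0$ we have $X_n+\eps\succ Y_n$ for all large $n$.
\end{axiom}

An event is \emph{null} if any two acts that agree outside it are indifferent. It is \emph{nontrivial} if neither it nor its complement is null.

\begin{axiom}[Nondegeneracy]\label{ax:nondeg}
There exist three disjoint non-null events. Two disjoint non-null events are never unrelated.
\end{axiom}

The occurrence of one of two disjoint events rules out the other, and the axiom asks that this fact matter for some stakes. It excludes the risk-neutral decision maker, for whom all events are unrelated.

\begin{axiom}[Solvability]\label{ax:solv}
For all events $E$ and $F$ there is an event $F'\subseteq F$ such that $F'\perp E$, and $F\setminus F'$ is contained in $E$ or in $E^c$.
\end{axiom}

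Intuitively, $F$ leans either toward $E$ or away from it, and the excess can be trimmed. This is more than a technical requirement, since a single $F'$ must work for all stakes. We return to this point in \S\ref{sec:hedging}.

\subsection{Quadratic Preferences}\label{sec:quadratic}

Let $P$ be a nonatomic probability on $\cF$, with expectation $\E$. All probabilities in this paper are countably additive. A \emph{kernel} for $P$ is a symmetric map $k\colon\cF\times\cF\to[0,1]$, additive in each argument, such that $k(A,\Omega)=P(A)$, and $k(A,B)>0$ whenever $P(A)P(B)>0$. One can think of $k$ as the joint law of two exchangeable draws of the state. Put
\begin{equation}\label{eq:Gamma}
\Gamma(A,B)=P(A\cap B)-k(A,B),
\end{equation}
and extend $k$ and $\Gamma$ bilinearly to simple functions. Then
\[
\Gamma(X,X)=\frac12\sum_{x,y}(x-y)^2\,k\big(\{X=x\},\{X=y\}\big)
\]
lies between $0$ and $2\E[X^2]$, so $\Gamma$ extends by continuity to all acts. When $k(A,B)=P(A)P(B)$, the form $\Gamma$ is the covariance.

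We call a preference \emph{quadratic} if it is represented by
\begin{equation}\label{eq:quad}
\Phi(X)=\E[qX]+\lambda\,\Gamma(X,X)
\end{equation}
for some such $P$ and $k$, an integrable $q$ with $\E[q]=1$, and $\lambda\neq0$. For these preferences $A\perp B$ if and only if $\Gamma(A,B)=0$.

For an example, let $\xi_1,\xi_2,\xi_3$ be independent fair signs under $P$, let $g=(\xi_1+\xi_2\xi_3)/4$, and consider
\begin{equation}\label{eq:example}
\Phi(X)=\E[X]-\Var[X]-\big(\E[gX]\big)^2.
\end{equation}
This is the robust mean-variance criterion of Maccheroni, Marinacci and Ruffino (2013) for two equally weighted priors with densities $1+g$ and $1-g$. It is quadratic, with $k(A,B)=P(A)P(B)-\E[g1_A]\E[g1_B]\geq\frac34P(A)P(B)$. Let $A_i=\{\xi_i=1\}$. Then
\[
A_1\perp A_2,\qquad A_2\perp A_3,\qquad A_1\cap A_2\perp A_3.
\]
Under any probability, these three independence statements would imply that $A_1$ is independent of $A_2\cap A_3$. But $\Gamma(A_1,A_2\cap A_3)=\frac18\cdot\frac1{16}\neq0$. So no probability describes the events that this decision maker treats as unrelated.

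\subsection{The Dichotomy}

Our main result is that every example of this kind is quadratic. Given $P$, an \emph{additive statistic} is a map $\Psi$ from acts to $\R$ that depends only on the distribution of the act, satisfies $\Psi(c)=c$ for constants, and adds over independent acts.

\begin{theorem}\label{thm:main}
Every quadratic preference satisfies Axioms~\ref{ax:ce}--\ref{ax:solv}. If a preference satisfies these axioms and is not quadratic, then there is a unique nonatomic probability $P$ such that, for all events $A$ and $B$,
\[
A\perp B\quad\Longleftrightarrow\quad P(A\cap B)=P(A)P(B).
\]
Moreover, $\Phi(X)=\E[\rho X]+\Psi(X)$ for a unique integrable $\rho$ with $\E[\rho]=0$ and a unique additive statistic $\Psi$.
\end{theorem}

The axioms say nothing about whether the intersection of two unrelated events is unrelated to a third, and \eqref{eq:example} shows that they do not imply the usual rules for such intersections. These rules, along with everything else that follows from the product formula, hold as soon as $\Phi$ fails to be quadratic. The failure can occur anywhere. For instance, it is enough that the value of one bet $s1_A$ is not a polynomial of degree at most two in $s$.

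\section{Monotone Preferences}\label{sec:monotone}

\subsection{Representation}

We now add statewise monotonicity, which can be stated without a probability.

\begin{axiom}[Monotonicity]\label{ax:mon}
If $X(\omega)\geq Y(\omega)$ for every $\omega$, then $X\succeq Y$.
\end{axiom}

A measure $\mu$ on $\R\setminus\{0\}$ is \emph{asymmetric} if it differs from its image under $a\mapsto-a$. In particular, an asymmetric measure is nonzero.

\begin{theorem}\label{thm:monotone}
A preference satisfies Axioms~\ref{ax:ce}--\ref{ax:solv} and \ref{ax:mon} if and only if it is represented by
\begin{equation}\label{eq:rep}
\Phi(X)=\E[qX]+\int_{\R\setminus\{0\}}K_a(X)\,\dd\mu(a),
\end{equation}
where expectations are taken under a nonatomic probability $P$, the function $q\geq0$ is integrable, $\mu$ is a finite asymmetric Borel measure, and $\E[q]+\mu(\R\setminus\{0\})=1$. The triple $(P,q,\mu)$ is unique, and two events are unrelated if and only if they are independent under $P$.
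\end{theorem}

The probability $P$ governs the interactions between acts and $\mu$ describes the attitude toward risk. The weight $q$ allows money to be worth more in some states than in others. A state weight of this kind cannot be confused with beliefs, because the linear term drops out of every interaction.

Two kinds of monotone additive statistics are not covered. Continuity excludes mass at $a=\pm\infty$. Nondegeneracy excludes symmetric $\mu$, as in $\frac12K_{1}+\frac12K_{-1}$. A decision maker with a symmetric $\mu$ values every bet on an event of probability one half linearly, and so treats that event as unrelated to its complement.

\subsection{Ambiguity and Comparative Likelihood}

Call $A$ \emph{balanced} if $t1_A\sim t1_{A^c}$ for every $t>0$. In Ellsberg's (1961) two-urn experiment, drawing red from either urn is a balanced event, and yet bets on the known urn are strictly preferred. The quadratic preference \eqref{eq:example} behaves in this way: $A_1$ and $A_2$ are balanced, and $t1_{A_2}\succ t1_{A_1}$ for all $t>0$.

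Following Savage's P4, say that \emph{likelihood is independent of the prize} if, for all $A$ and $B$, the ranking of $t1_A$ and $t1_B$ is the same for every $t>0$.

\begin{proposition}\label{prop:bets}
Suppose $\succeq$ satisfies Axioms~\ref{ax:ce}--\ref{ax:solv} and \ref{ax:mon}.
\begin{enumerate}
\item[(i)] If $A$ and $B$ are balanced, then $t1_A\sim t1_B$ for all $t$.
\item[(ii)] Likelihood is independent of the prize if and only if $q$ is almost surely constant. In this case $\Phi$ is a monotone additive statistic with respect to $P$.
\end{enumerate}
\end{proposition}

Part (i) does not exclude a concern for misspecification. For $a<0$, the functional $K_a$ is also the multiplier criterion with reference model $P$ (see Strzalecki, 2011). What it excludes is treating two balanced events differently.

\subsection{Hedging}\label{sec:hedging}

Solvability asserts that certain events exist. For a decision maker who values hedging, it follows from atomlessness and from conditions that only restrict choices among given acts.

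\begin{axiom}[Hedging]\label{ax:hedge}
Every non-null event is the union of two disjoint non-null events. If $A$ and $B$ are disjoint and non-null and $s,t\neq0$, then $I(s1_A,t1_B)$ is nonzero and has the sign of $st$.
\end{axiom}

\begin{axiom}[Independence of Stakes]\label{ax:stakes}
If $I(1_A,1_B)=0$, then $A\perp B$.
\end{axiom}

The first axiom says that bets on mutually exclusive events are complements. The second does for unrelatedness what P4 does for likelihood.

\begin{theorem}\label{thm:hedging}
A preference satisfies Axioms~\ref{ax:ce}--\ref{ax:cont} and \ref{ax:mon}--\ref{ax:stakes} if and only if it has a representation as in Theorem~\ref{thm:monotone} with $\mu$ concentrated on $(-\infty,0)$.
\end{theorem}

For such a decision maker, independence can be tested with one-dollar bets: $A$ and $B$ are independent exactly when $I(1_A,1_B)=0$.

\section{Overview of the Proof of Theorem~\ref{thm:main}}\label{sec:overview}

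The first step turns the relation $\perp$ into a bilinear form. Fix a nontrivial event $E$, and say that a subset of $E$ matches a subset of $E^c$ if their union is unrelated to $E$. Matching works like a balance scale, and yields a signed measure whose zeros are the events unrelated to $E$. These measures can be scaled to fit together into a symmetric form $\Gamma$. The probability is then read off the diagonal, as
\[
P(\Omega')=\lim_{\pi}\sum_{C\in\pi}\Gamma(C,\Omega'\cap C)\qquad\text{for }\Omega'\in\cF,
\]
where the limit is over ever finer partitions. This gives $\Gamma$ the form \eqref{eq:Gamma} for some kernel $k$. So far $k$ could be any kernel, and the problem is to show that it is a product unless $\Phi$ is quadratic.

The second step supplies the objective randomization that our domain lacks. We draw payoffs independently on the cells of a fine partition and average $\Phi$ over the draws. In the limit this extends $\Phi$ to acts that assign a lottery to each state, as in Anscombe and Aumann (1963). The extension splits into two terms. One is an additive function $\Psi$ of the overall payoff distribution, and the other depends only on the expected payoff in each state.

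The third step exploits the gap between unrelatedness and independence. If $k$ is not a product, then two acts can be unrelated and yet slightly dependent under $P$. The distribution of their sum is then a perturbed convolution
\[
\zeta*\zeta'+\theta\,\eta*\eta',\qquad\theta\neq0,
\]
where $\eta$ and $\eta'$ are small signed measures of mass zero that we are free to choose. When $\eta'$ has first moment zero, additivity says that $\Psi$ does not notice the perturbation. Up to a common convolution factor, which can be cancelled, every small perturbation that preserves the mean and the variance arises in this way. Hence $\Psi$ depends only on these two moments, and it follows that $\Phi$ is quadratic.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Anscombe, F. J. and R. J. Aumann (1963). A definition of subjective probability. \emph{Annals of Mathematical Statistics} 34.
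\item Birkhoff, G. and J. von Neumann (1936). The logic of quantum mechanics. \emph{Annals of Mathematics} 37.
\item Boucheron, S., G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Chambers, C. P. and F. Echenique (2020). Spherical preferences. \emph{Journal of Economic Theory} 189.
\item Chen, Z., H. Rubin and R. A. Vitale (1997). Independence and determination of probabilities. \emph{Proceedings of the American Mathematical Society} 125.
\item Chew, S. H. and J. S. Sagi (2006). Event exchangeability: Probabilistic sophistication without continuity or monotonicity. \emph{Econometrica} 74.
\item de Finetti, B. (1937). La pr\'evision: ses lois logiques, ses sources subjectives. \emph{Annales de l'Institut Henri Poincar\'e} 7.
\item Dunford, N. and J. T. Schwartz (1958). \emph{Linear Operators, Part I}. Interscience.
\item Dvoretzky, A., A. Wald and J. Wolfowitz (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. \emph{Annals of Mathematical Statistics} 22.
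\item Ellsberg, D. (1961). Risk, ambiguity, and the Savage axioms. \emph{Quarterly Journal of Economics} 75.
\item Fritz, T. (2020). The asymptotic comparison of random walks on topological abelian groups. arXiv:2004.13655.
\item Fritz, T., X. Mu and O. Tamuz (2019). Monotone additive statistics on heavy-tailed convolution semigroups. arXiv:1912.01733.
\item Gudder, S. and D. Strawther (1975). Orthogonally additive and orthogonally increasing functions on vector spaces. \emph{Pacific Journal of Mathematics} 58.
\item Luce, R. D. and L. Narens (1978). Qualitative independence in probability theory. \emph{Theory and Decision} 9.
\item Maccheroni, F., M. Marinacci and D. Ruffino (2013). Alpha as ambiguity: Robust mean-variance portfolio analysis. \emph{Econometrica} 81.
\item Machina, M. J. and D. Schmeidler (1992). A more robust definition of subjective probability. \emph{Econometrica} 60.
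\item Mattner, L. (1999). What are cumulants? \emph{Documenta Mathematica} 4.
\item Mongin, P. (2020). Bayesian decision theory and stochastic independence. \emph{Philosophy of Science} 87.
\item Mu, X., L. Pomatto, P. Strack and O. Tamuz (2024). Monotone additive statistics. \emph{Econometrica} 92. arXiv:2102.00618.
\item Savage, L. J. (1954). \emph{The Foundations of Statistics}. Wiley.
\item Strzalecki, T. (2011). Axiomatic foundations of multiplier preferences. \emph{Econometrica} 79.
\item Suppes, P. and N. Alechina (1994). The definability of the qualitative independence of events in terms of extended indicator functions. \emph{Journal of Mathematical Psychology} 38.
\item Villegas, C. (1964). On qualitative probability $\sigma$-algebras. \emph{Annals of Mathematical Statistics} 35.
\item Whitmeyer, M. (2026). Multidimensional risk made easy. arXiv:2607.01229.
\end{list}}

\appendix
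\bigskip
\begin{center}{\Large\textbf{Appendix}}\end{center}

All subsets of $\Omega$ below are measurable, and all partitions are finite. We use three classical results.
\begin{itemize}
\item \emph{Lyapunov's theorem.} Finitely many finite nonatomic signed measures have a convex joint range. Consequently, any event can be split into pieces that carry prescribed fractions of all of these measures at once.
\item \emph{Nikodym's theorem} (Dunford and Schwartz, 1958, IV.9.8). A family of finite signed measures on a $\sigma$-algebra that is bounded on each event is bounded uniformly over events.
\item \emph{Villegas' theorem} (1964). Let $\precsim$ be a complete and transitive relation on a $\sigma$-algebra, with $\emptyset\precsim B$ for every $B$, strictly so for the whole space. Suppose that adding an event disjoint from both sides never changes a comparison, that $B_n\uparrow B$ and $B_n\precsim D$ imply $B\precsim D$, and that there are no atoms. Then $\precsim$ is represented by a nonatomic probability.
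\end{itemize}

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Quadratic Preferences Satisfy the Axioms}

Let $\Phi$ be as in \eqref{eq:quad}. Since $\Gamma(1,\cdot)=0$, Axiom~\ref{ax:ce} holds. Since $I(X,Y)=2\lambda\Gamma(X,Y)$ is bilinear, Axiom~\ref{ax:inv} holds. Axiom~\ref{ax:cont} follows from dominated convergence and the continuity of $\Gamma$ on $L^2(P)$.

Suppose $0<P(E)<1$. Then $\Gamma(E,\cdot)$ is a signed measure that is absolutely continuous with respect to $P$. It equals $k(E^c,\cdot)$ on subsets of $E$ and $-k(E,\cdot)$ on subsets of $E^c$. In particular $\Gamma(E,E)>0$, so the null events are exactly those of probability zero. The strict positivity of $k$ gives Axiom~\ref{ax:nondeg}, and nonatomicity gives Axiom~\ref{ax:solv}. If $P(E)\in\{0,1\}$, that axiom holds with $F'=F$.

\subsection{Preliminaries}\label{app:prelim}

For the rest of this section we assume Axioms~\ref{ax:ce}--\ref{ax:solv}. The present subsection uses only the first three.

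Taking $Y=\Phi(X)$ in Axiom~\ref{ax:inv} shows that $I(X,Z)=0$ for $X$ and $Z$ as in that axiom. Axiom~\ref{ax:cont} says that $\Phi(X_n)-\Phi(Y_n)\to0$ for the sequences considered there. Hence $\Phi$ is continuous under bounded pointwise convergence. On bounded sets of acts it is uniformly continuous in the supremum norm, and therefore bounded.

A countable union of null events is null, because an act can be changed on one of them at a time. The relation $\perp$ is symmetric and is unaffected by changes on null events, so we identify events and acts that differ only on a null event.

For every $E$, the events unrelated to $E$ include $\emptyset$ and $\Omega$. They are closed under complements, since $s1_{A^c}=s-s1_A$. They are closed under countable disjoint unions, by Axioms~\ref{ax:inv} and \ref{ax:cont}. Hence they are also closed under differences of nested events.

\subsection{A Measure for Each Event}

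\begin{lemma}\label{lem:nu}
Every non-null event is the union of two disjoint non-null events. For each nontrivial $E$ there is a finite nonatomic signed measure $\nu_E$, positive on non-null subsets of $E$ and negative on non-null subsets of $E^c$, such that $F\perp E$ if and only if $\nu_E(F)=0$.
\end{lemma}

\begin{proof}
Fix a nontrivial $E$. For $B\subseteq E$ and $C\subseteq E^c$, say that $B$ and $C$ \emph{match}, and write $B\mt C$, if $B\cup C\perp E$. Matching has the following properties, all of which also hold with the two sides exchanged.

\smallskip\noindent
(a) \emph{Countably many disjoint matched pairs can be added, and nested matched pairs can be subtracted.} This follows from \S\ref{app:prelim}.

\smallskip\noindent
(b) \emph{A null event matches exactly the null events.} This follows from Axiom~\ref{ax:nondeg}.

\smallskip\noindent
(c) \emph{For any $B$ and $C$, one matches a subset of the other.} This is Axiom~\ref{ax:solv}.

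\smallskip\noindent
(d) \emph{If $B\mt C$, then every $B_1\subseteq B$ matches a subset of $C$.} By (c), we need only consider the case where $C$ matches some $B_2\subseteq B_1$. Then $B\setminus B_2$ is null by (a) and (b), so $B_1\mt C$. Since $E\mt E^c$, it follows that every subset of $E$ or of $E^c$ has a match.

\smallskip\noindent
(e) \emph{If $B_1\mt C_1$, $B_2\mt C_1$ and $B_2\mt C_2$, then $B_1\mt C_2$.} If $B_1\cap B_2$ and $C_1\cap C_2$ are empty, add the first and third pairs and subtract the second. In general, let $D=B_1\cap B_2$ and use (d) to choose $J_i\subseteq C_i$ with $D\mt J_i$. The sets $B_i\setminus D$ and $C_i\setminus J_i$ again satisfy the hypothesis. If they satisfy the conclusion, then so do the original sets, by adding $D\mt J_2$. So we may assume that $B_1$ and $B_2$ are disjoint. The same reduction on the other side makes $C_1$ and $C_2$ disjoint, and only shrinks $B_1$ and $B_2$.

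\smallskip
Suppose that some non-null $A$ cannot be split into two non-null events. Of three disjoint non-null events, at most one has a non-null intersection with $A$. So $A^c$ splits into two non-null events. Taking $E=A$, properties (d), (a) and (b) then split $A$, a contradiction. This proves the first claim.

For $B_1,B_2\subseteq E$, write $B_1\precsim B_2$ if some match of $B_2$ contains a match of $B_1$. Then \emph{every} match of $B_2$ does so. Indeed, by (d), $B_1$ shares a match with some $B\subseteq B_2$. Every match of $B_2$ contains a match of $B$, which matches $B_1$ by (e). We now check the hypotheses of Villegas' theorem.

Transitivity follows from the last observation. For completeness, apply (c) to $B_1$ and a match $C$ of $B_2$. Either $B_1\precsim B_2$, or $C$ matches some $B\subseteq B_1$. In the second case any match of $B_1$ contains a match of $B$, which matches $B_2$ by (e), so $B_2\precsim B_1$. Clearly $\emptyset\precsim B$, and by (b), $B\precsim\emptyset$ exactly when $B$ is null.

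Let $D\subseteq E$ be disjoint from $B_1$ and $B_2$, and let $C\mt B_2\cup D$. If $B_1\precsim B_2$, choose a match $C_D\subseteq C$ of $D$. Then $C\setminus C_D$ matches $B_2$ and so contains a match of $B_1$, which gives $B_1\cup D\precsim B_2\cup D$. Conversely, if $C'\subseteq C$ matches $B_1\cup D$, choose $C_D$ inside $C'$ and subtract it from both $C'$ and $C$ to get $B_1\precsim B_2$. Together with the first claim, this also shows that there are no atoms.

Finally, let $B_n\uparrow B$ with $B_n\precsim D$, and let $C\mt D$. We construct increasing sets $C_n\subseteq C$ with $B_n\mt C_n$. Given $C_n$, apply (c) to $B_{n+1}\setminus B_n$ and $C\setminus C_n$. Either we obtain $C_{n+1}$ directly, or $C$ matches some $B'\subseteq B_{n+1}$. In the second case take $C'\subseteq C$ matching $B_{n+1}$. By (d), $C'$ also matches a subset of $B'$. So $B_{n+1}\setminus B'$ is null by (a) and (b), and we can take $C_{n+1}=C$. By (a), $B\mt\bigcup_nC_n$, and hence $B\precsim D$.

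Let $m$ be the nonatomic probability on $E$ that represents $\precsim$. It vanishes exactly on the null events. For $C\subseteq E^c$, put $m'(C)=m(B)$, where $B$ is any match of $C$. This is well defined, since two matches of $C$ are equivalent under $\precsim$. By (d) and (a), a disjoint sequence in $E^c$ has a disjoint sequence of matches, so $m'$ is a probability. It too vanishes exactly on the null events, and it is nonatomic by the first claim.

Set $\nu_E(F)=m(F\cap E)-m'(F\setminus E)$. If $F\perp E$ then $\nu_E(F)=0$. Conversely, suppose $\nu_E(F)=0$ and take $F'$ as in Axiom~\ref{ax:solv}. Then $F\setminus F'$ lies on one side of $E$ and has measure zero. So it is null, and $F\perp E$.
\end{proof}

\subsection{The Probability and the Kernel}

\begin{lemma}\label{lem:span}
Let $\nu_1,\dots,\nu_n,\nu$ be finite nonatomic signed measures that vanish on $\Omega$. If $\nu$ vanishes on every event on which all the $\nu_i$ vanish, then $\nu$ is a linear combination of the $\nu_i$.
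\end{lemma}

\begin{proof}
The joint range $R\subseteq\R^{n+1}$ is convex, and $R=-R$ by taking complements. So every vector in its span is a multiple of a vector in $R$. The span therefore contains no vector $(0,\dots,0,y)$ with $y\neq0$, and on it the last coordinate is a linear function of the others.
\end{proof}

\begin{lemma}\label{lem:form}
There is a symmetric map $\Gamma\colon\cF\times\cF\to\R$, additive in each argument, such that $\Gamma(E,\cdot)$ is a positive multiple of $\nu_E$ for nontrivial $E$ and is zero otherwise. It is unique up to a positive factor.
\end{lemma}

\begin{proof}
Consider a partition into non-null cells $A_1,\dots,A_n$ with $n\geq2$, and write $\nu_i=\nu_{A_i}$. Let $E$ be a nontrivial union of cells. An event unrelated to all cells inside $E$, or to all cells outside $E$, is unrelated to $E$. By Lemma~\ref{lem:span},
\begin{equation}\label{eq:twospans}
\nu_E\in\operatorname{span}\{\nu_i:A_i\subseteq E\}\cap\operatorname{span}\{\nu_i:A_i\subseteq E^c\}.
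\end{equation}
In particular, there is a nonzero relation $\sum_ic_i\nu_i=0$.

Given any such relation, let $U$ be the union of the cells with $c_i>0$. If $U$ were nontrivial, we would have $c_i\nu_i(U)=-c_i\nu_i(U^c)>0$ for the cells inside $U$, and $c_i\nu_i(U)\geq0$ for the others, which is impossible. The same holds for $-c$. So all coefficients of a nonzero relation have the same strict sign, and the relations form a line.

We can therefore rescale the $\nu_i$ by positive factors so that $\sum_i\nu_i=0$, and this scaling is unique up to a common factor. By \eqref{eq:twospans}, $\nu_E$ is then a multiple of $\sum_{A_i\subseteq E}\nu_i$. The multiple is positive, as both measures are negative on $E^c$.

Fix a nontrivial $E_0$. For each partition refining $\{E_0,E_0^c\}$, choose the common factor so that the sum for $E_0$ equals $\nu_{E_0}$, and let $\Gamma(E,\cdot)=\sum_{A_i\subseteq E}\nu_i$. By uniqueness of the scaling, these definitions agree under refinement. This gives a map $\Gamma$ with all the stated properties except, so far, symmetry.

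Fix a nontrivial $F$. The set function $\chi(E)=\Gamma(E,F)$ is finitely additive and vanishes when $E\perp F$. It is non-negative for $E\subseteq F$, where it equals $-\Gamma(E,F^c)$. Two subsets of $F$ with the same value of $\Gamma(F,\cdot)$ have a common match in $F^c$, and so have the same value of $\chi$. Thus, on subsets of $F$, $\chi$ is a non-negative additive function of the nonatomic measure $\Gamma(F,\cdot)$, and hence a multiple of it. Evaluating at $F$ shows that the multiple is one. By matching, $\chi=\Gamma(F,\cdot)$ on subsets of $F^c$ as well. If $F$ is not nontrivial, both $\Gamma(\cdot,F)$ and $\Gamma(F,\cdot)$ vanish.
\end{proof}

Limits over partitions $\pi$ are taken along refinement.

\begin{lemma}\label{lem:kernel}
After rescaling $\Gamma$, there is a nonatomic probability $P$, vanishing exactly on the null events, such that $k(A,B)=P(A\cap B)-\Gamma(A,B)$ is a kernel for $P$ and $\lim_\pi\sum_{C\in\pi}k(C,C)=0$.
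\end{lemma}

\begin{proof}
By symmetry, $|\Gamma(E,F)|=|\Gamma(F,E)|\leq\Gamma(F,F)$ for all $E$ and $F$. Nikodym's theorem, applied to the measures $\Gamma(E,\cdot)$, shows that $\Gamma$ is bounded. For a partition $\pi$, define the non-negative measure
\begin{equation}\label{eq:Ppi}
P_\pi(A)=\sum_{C\in\pi}\Gamma(C,A\cap C).
\end{equation}
It increases under refinement, because $\Gamma\leq0$ on disjoint pairs. Let $U$ be a random union of cells, each included independently with probability one half. Since $\Gamma(\Omega,\cdot)=0$, the mean of $\Gamma(U,U)$ is $P_\pi(\Omega)/4$. So the masses $P_\pi(\Omega)$ are bounded, and $P_\pi$ converges in total variation to a finite measure $P$.

This measure vanishes on null events. It is positive on all others, as $P_{\{E_0,E_0^c\}}$ already is. By Lemma~\ref{lem:nu} it is nonatomic. Rescale $\Gamma$ so that $P(\Omega)=1$.

We have $k\geq0$, because $\Gamma(A,B)\leq\Gamma(A,A\cap B)=P_{\{A,A^c\}}(A\cap B)\leq P(A\cap B)$. Any two non-null events $A,B$ contain disjoint non-null events $A',B'$, so $k(A,B)\geq k(A',B')=-\Gamma(A',B')>0$. Lastly, $k(A,\Omega)=P(A)$, and $\sum_Ck(C,C)=1-P_\pi(\Omega)\to0$.
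\end{proof}

From here on, $\E$ is the expectation under $P$. We record one more continuity property:
\begin{equation}\label{eq:uc}
\text{if }X_n,Y_n\text{ are uniformly bounded and }P(X_n\neq Y_n)\to0,\text{ then }\Phi(X_n)-\Phi(Y_n)\to0.
\end{equation}
Indeed, every subsequence has a further subsequence along which $X_n-Y_n\to0$ outside a null event, and Axiom~\ref{ax:cont} applies to it.

\subsection{Randomized Acts}

A \emph{lottery} is a finitely supported distribution on $\Q$. A \emph{randomized act} $\alpha$ assigns a lottery $\alpha_\omega$ to each state, measurably and with finitely many distinct values. We write $\alpha(x)$ for the simple function $\omega\mapsto\alpha_\omega(\{x\})$, $\bar\alpha=\int\alpha_\omega\,\dd P$ for the overall distribution, and $e_\alpha(\omega)$ for the mean of $\alpha_\omega$. The same notation applies with $\Q^2$ in place of $\Q$. Convolutions of randomized acts are taken state by state.

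Let $\pi$ be a partition on whose cells $\alpha$ is constant. Draw a payoff for each cell from its lottery, independently across cells, and call the resulting act $X_\pi$. Fix an ultrafilter on the set of partitions that contains, for every partition, the set of its refinements. Define
\[
V(\alpha)=\lim_\pi\,\Av\Phi(X_\pi),
\]
where $\Av$ is the average over the draws and the limit is along the ultrafilter. If $\alpha_\omega=\delta_{X(\omega)}$, then $V(\alpha)=\Phi(X)$. For a lottery $\zeta$, write $\Psi(\zeta)$ for the value of $V$ at the constant randomized act $\zeta$.

On a fixed finite set of payoffs, $V$ is continuous in the weights. To see this, suppose $\alpha$ and $\alpha'$ are within $\eps$ in total variation in every state. The draws can be coupled so that $\Av P(X_\pi\neq X'_\pi)\leq\eps$. Continuity then follows from Markov's inequality, \eqref{eq:uc} and the boundedness of $\Phi$.

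\begin{lemma}\label{lem:add}
Let $\gamma$ be a randomized act with values in $\Q^2$ and marginals $\alpha$ and $\beta$. Let $\Sigma\gamma$ give, in each state, the distribution of the sum of the two coordinates. If
\begin{equation}\label{eq:cond}
\bar\gamma(x,y)=k\big(\alpha(x),\beta(y)\big)\quad\text{for all }x,y,
\end{equation}
then $V(\Sigma\gamma)=V(\alpha)+V(\beta)$.
\end{lemma}

\begin{proof}
Draw a pair of payoffs from $\gamma$ on each cell of $\pi$, obtaining acts $X$ and $Y$. Convergence in probability below refers to these draws. Since $\Phi$ is bounded on bounded sets, it suffices to show that $I(X,Y)\to0$ in probability.

For $U,U'\subseteq\Q^2$, let $G=\{(X,Y)\in U\}$ and $G'=\{(X,Y)\in U'\}$. We claim that
\begin{equation}\label{eq:lln}
\Gamma(G,G')\to\bar\gamma(U\cap U')-k\big(\gamma(U),\gamma(U')\big)\quad\text{in probability}.
\end{equation}
Draws on distinct cells are independent, so the average of the left side differs from the right side by at most $\sum_Ck(C,C)\to0$. Changing the draw on one cell $C$ changes $\Gamma(G,G')$ by at most $3P(C)$. By the Efron--Stein inequality (Boucheron, Lugosi and Massart, 2013, Chapter 3), the variance is at most $9\sum_CP(C)^2$, which tends to zero because $P$ is nonatomic. This proves \eqref{eq:lln}.

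Let $S$ and $T$ be the supports of $\bar\alpha$ and $\bar\beta$. Put $A_x=\{X=x\}$ and $B_y=\{Y=y\}$, and define the matrices
\[
L_{xx'}=\Gamma(A_x,A_{x'}),\qquad H_{xy}=\Gamma(A_x,B_y),\qquad x,x'\in S,\ y\in T.
\]
All their row and column sums vanish. By \eqref{eq:lln} and \eqref{eq:cond}, $H\to0$. Also, $L_{xx'}\to-k(\alpha(x),\alpha(x'))<0$ for $x\neq x'$. Since $v^\top Lv=-\frac12\sum_{x\neq x'}L_{xx'}(v_x-v_{x'})^2$, with probability tending to one $L$ is invertible on vectors of sum zero, with an inverse bounded by a fixed constant. So we can solve $Lu=H$ for an $S\times T$ matrix $u$ whose row and column sums vanish, and $\delta=|T|\max_{x,y}|u_{xy}|\to0$ in probability.

When $\delta\leq1$, the functions
\[
f_y=(1-\delta)\Big(1_{B_y}-\sum_xu_{xy}1_{A_x}\Big)+\frac{\delta}{|T|},\qquad y\in T,
\]
are non-negative and sum to one. They satisfy $\Gamma(1_{A_x},f_y)=(1-\delta)(H-Lu)_{xy}=0$. We purify them as in Dvoretzky, Wald and Wolfowitz (1951). The functions $f_y$ are constant on each set $A_x\cap B_{y'}$. Split each such set into pieces, indexed by $y\in T$, that carry the fraction $f_y$ of $P$ and of all the measures $\Gamma(A_{x'},\cdot)$. Let $Y'$ equal $y$ on the pieces with index $y$.

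Then $\{Y'=y\}\perp A_x$ for all $x$ and $y$, so $I(X,Y')=0$ by Axiom~\ref{ax:inv}. Moreover $P(Y'\neq Y)\leq2\delta$, since $f_y\geq1-2\delta$ on $B_y$. By \eqref{eq:uc}, $I(X,Y)\to0$ in probability.
\end{proof}

When $\beta$ is a constant lottery $\zeta$, condition \eqref{eq:cond} reads $\bar\gamma=\bar\alpha\otimes\zeta$. Taking $\gamma_\omega=\alpha_\omega\otimes\zeta$ gives
\begin{equation}\label{eq:noise}
V(\alpha*\zeta)=V(\alpha)+\Psi(\zeta).
\end{equation}
In particular, $\Psi$ is additive under convolution.

Any finite set of rationals lies in a progression $\Lambda=\{x_0,x_0+h,\dots,x_0+Nh\}$ with $x_0,h\in\Q$. We write signed measures on $\Lambda$ as polynomials in $z$ of degree at most $N$, with the coefficient of $z^j$ equal to the mass at $x_0+jh$. Auxiliary measures on $\{0,h,2h\}$ are written in the same way, starting from $0$. Convolution becomes multiplication. A polynomial is divisible by $(1-z)^j$ exactly when the moments of orders $0,\dots,j-1$ vanish.

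\begin{lemma}\label{lem:split}
There is a real function $\psi$ on simple functions, unchanged by the addition of constants and with $\psi(0)=0$, such that $V(\alpha)=\Psi(\bar\alpha)+\psi(e_\alpha)$ for every randomized act $\alpha$.
\end{lemma}

\begin{proof}
We first show that $V(\alpha)=V(\alpha')$ whenever $\bar\alpha=\bar\alpha'$ and $e_\alpha=e_{\alpha'}$. Let $\Lambda$ contain all the payoffs involved. By mixing both randomized acts with the uniform distribution on $\Lambda$ and using continuity, we may assume that all their weights on $\Lambda$ are at least some $b>0$. The segment from $\alpha$ to $\alpha'$ has the same lower bound, the same $\bar\alpha$ and the same $e_\alpha$. By subdividing it, we may assume that $d_\omega=\alpha'_\omega-\alpha_\omega$ is as small as we wish, relative to $b$.

The mass and first moment of $d_\omega$ vanish, so $d_\omega=(1-z)^2r_\omega$ for a polynomial $r_\omega$. Put
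\[
\zeta=\frac{1+z}2,\qquad\tau=1-z,\qquad w_\omega=(1-z)\,r_\omega\,\zeta.
\]
Then $w_\omega$ is a signed measure on $\Lambda$ of mass zero, and $w_\omega*\tau=d_\omega*\zeta$. It depends linearly on $d_\omega$, so it is small and $\int w_\omega\,\dd P=0$. Hence
\[
\gamma_\omega=\alpha_\omega\otimes\zeta+w_\omega\otimes\tau
\]
is a probability distribution with marginals $\alpha_\omega$ and $\zeta$. It satisfies $\bar\gamma=\bar\alpha\otimes\zeta$ and $\Sigma\gamma=\alpha'*\zeta$. Lemma~\ref{lem:add} gives $V(\alpha'*\zeta)=V(\alpha)+\Psi(\zeta)$. Comparing with \eqref{eq:noise} yields $V(\alpha')=V(\alpha)$.

Now suppose that $e_\alpha-e_\beta$ is constant. Then $\alpha*\bar\beta$ and $\beta*\bar\alpha$ have the same overall distribution and the same mean in every state. By the first part and \eqref{eq:noise}, $V(\alpha)+\Psi(\bar\beta)=V(\beta)+\Psi(\bar\alpha)$. So $V(\alpha)-\Psi(\bar\alpha)$ depends only on $e_\alpha$, up to constants. It vanishes when $\alpha$ is constant, and every simple function is of the form $e_\alpha$.
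\end{proof}

\subsection{The Two Cases}

Call a simple function \emph{centered} if its expectation is zero. Let $f$ and $g$ be centered, and let $\zeta$ and $\zeta'$ be lotteries. Let $\eta$ and $\eta'$ be signed measures of mass zero on the supports of $\zeta$ and $\zeta'$, with first moments $m$ and $m'$. Define
\[
\alpha_\omega=\zeta+f(\omega)\eta,\qquad\beta_\omega=\zeta'+g(\omega)\eta',\qquad\gamma_\omega=\alpha_\omega\otimes\beta_\omega-\Gamma(f,g)\,\eta\otimes\eta'.
\]
These are probability distributions when $\eta$ and $\eta'$ are small enough, given $f$, $g$ and a positive lower bound on the weights of $\zeta$ and $\zeta'$. The marginals of $\gamma$ are $\alpha$ and $\beta$. Since $\E[fg]-\Gamma(f,g)=k(f,g)$, we have
\[
\bar\gamma=\zeta\otimes\zeta'+k(f,g)\,\eta\otimes\eta',
\]
which is exactly condition \eqref{eq:cond}. Lemmas~\ref{lem:add} and \ref{lem:split} now give the key identity
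\begin{equation}\label{eq:key}
\Psi\big(\zeta*\zeta'+k(f,g)\,\eta*\eta'\big)-\Psi(\zeta*\zeta')=\psi(mf)+\psi(m'g)-\psi(mf+m'g).
\end{equation}
For any centered $f$ and $g$ we can arrange that $m=m'=1$. Take $\zeta=\zeta'$ uniform on $\{0,n\}$ and $\eta=\eta'=(\delta_n-\delta_0)/n$, with $n$ a large integer.

\begin{lemma}\label{lem:mv}
If $k(f,f)\neq0$ for some centered $f$, then there is $\lambda\in\R$ such that, for every lottery $\zeta$, $\Psi(\zeta)$ equals the mean of $\zeta$ plus $\lambda$ times its variance.
\end{lemma}

\begin{proof}
Let $\theta=k(f,f)$, and let $\zeta$ and $\tilde\zeta$ have the same mean and variance. We show that $\Psi(\zeta)=\Psi(\tilde\zeta)$. As in the proof of Lemma~\ref{lem:split}, we may assume that their weights on a progression $\Lambda$ are all at least $b>0$, and that $d=\tilde\zeta-\zeta$ is as small as we wish. Write $d=(1-z)^3r$, and put
\[
g=f,\qquad\zeta'=\frac{1+z+z^2}{3},\qquad\eta'=\eps(1-z)^2,\qquad\eta=\frac{(1-z)\,r\,\zeta'}{\theta\eps}.
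\]
The polynomial $\eta$ has degree at most $N$, so it is a signed measure on $\Lambda$, and its mass is zero. Choosing first $\eps$ and then $d$ small, we can apply \eqref{eq:key}. Its right side vanishes because $m'=0$. Since $\theta\,\eta*\eta'=d*\zeta'$, it says that $\Psi(\tilde\zeta*\zeta')=\Psi(\zeta*\zeta')$. Cancelling $\Psi(\zeta')$ gives the claim.

So $\Psi$ is a function of the mean and the variance. This function is additive on $\R\times(0,\infty)$, every point of which is attained by a lottery. It is continuous on an open subset, since the weights of a lottery on $\{0,1,2\}$ depend continuously on its two moments. Hence it is linear on $\R\times(0,\infty)$. Finally, $\Psi(\delta_x)=x$ for $x\in\Q$. This shows that the coefficient of the mean is one, and that the formula also holds for degenerate lotteries.
\end{proof}

We now complete the proof by distinguishing two cases.

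\medskip\noindent
\emph{Case 1: $k(f,f)=0$ for all centered $f$.} By polarization, $k(f,g)=0$ for all centered $f$ and $g$, and so $k(A,B)=P(A)P(B)$. Thus $A\perp B$ if and only if $A$ and $B$ are independent under $P$. By \eqref{eq:key} with $m=m'=1$, the map $\ell=\psi$ is additive on centered functions.

\medskip\noindent
\emph{Case 2: $k(f,f)\neq0$ for some centered $f$.} Lemma~\ref{lem:mv} applies. When $m=m'=1$, the measure $\eta*\eta'$ has mass zero, first moment zero and second moment $2$. So \eqref{eq:key} becomes $2\lambda k(f,g)=\psi(f)+\psi(g)-\psi(f+g)$. Hence $\ell(f)=\psi(f)+\lambda k(f,f)$ is additive on centered functions.

\medskip
In both cases put $\nu(A)=\ell(1_A-P(A))$. This set function is finitely additive, and $\nu(\Omega)=0$. For a simple act $X$ with rational values, additivity gives $\ell(X-\E[X])=\int X\,\dd\nu$.

By Lemma~\ref{lem:split}, $\psi(1_A)$ is the difference between $\Phi(1_A)$ and the value of $\Psi$ at the distribution of $1_A$. Both tend to zero as $P(A)\to0$. So does $k(1_A-P(A),1_A-P(A))=k(A,A)-P(A)^2$. Hence $\nu(A)\to0$ as $P(A)\to0$. It follows that $\nu$ is countably additive and has a density $\rho$ with respect to $P$, with $\E[\rho]=0$.

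In Case 2, let $X$ be simple with rational values and let $f=X-\E[X]$. Then
\[
\Phi(X)=\E[X]+\lambda\E[f^2]+\ell(f)-\lambda k(f,f)=\E[(1+\rho)X]+\lambda\,\Gamma(X,X).
\]
By continuity this holds for every act. If $\lambda$ were zero, all events would be unrelated, contrary to Axiom~\ref{ax:nondeg}. So the preference is quadratic.

In Case 1, define $\Psi(X)=\Phi(X)-\E[\rho X]$ for every act $X$. For simple acts with rational values, this is the value of the earlier $\Psi$ at the distribution of $X$. The rounded acts $\lfloor nX\rfloor/n$ converge uniformly to $X$, and rounding preserves both independence and equality in distribution. By continuity, $\Psi$ is an additive statistic.

It remains to prove uniqueness in Case 1. Let $P'$ be a nonatomic probability whose independence relation is $\perp$, and let $\Gamma'$ be its covariance. By Lemma~\ref{lem:span}, $\Gamma'(E,\cdot)$ is a positive multiple of $\nu_E$ for nontrivial $E$, and it is zero otherwise. By Lemma~\ref{lem:form}, $\Gamma'$ is a multiple of $\Gamma$. Applied to $\Gamma'$, the measures \eqref{eq:Ppi} converge to $P'$. So $P'=P$. If $\rho'$ gives a second decomposition, then $\E[(\rho-\rho')1_A]$ depends only on $P(A)$. It is therefore a multiple of $P(A)$, and the multiple is zero because $\E[\rho-\rho']=0$.\qed

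\section{Proofs for Section~\ref{sec:monotone}}

We use the following result. In it, $K_0$, $K_{\infty}$ and $K_{-\infty}$ denote the mean, the essential supremum and the essential infimum.

\begin{theorem*}[Mu, Pomatto, Strack and Tamuz, 2024, Theorem 1]
Let $\Psi$ be an additive statistic on the bounded random variables of a nonatomic probability space. If $\Psi$ is monotone with respect to first-order stochastic dominance, then $\Psi=\int K_a\,\dd\bar\mu(a)$ for a unique Borel probability measure $\bar\mu$ on $[-\infty,\infty]$.
\end{theorem*}

Two formulas will be useful. Suppose $\Phi$ has the form \eqref{eq:rep} for some integrable $q$ and finite $\mu$, and write $Q(A)=\E[q1_A]$. If $A,C,D$ are disjoint, $P(C),P(D)>0$ and $W_n=n1_C-n1_D$, then
\begin{equation}\label{eq:Q}
Q(A)=\lim_{n\to\infty}\big(\Phi(W_n+1_A)-\Phi(W_n)\big).
\end{equation}
Indeed, for each $a\neq0$ the difference $K_a(W_n+1_A)-K_a(W_n)$ lies in $[0,1]$, and it tends to zero because $\E[\ee^{aW_n}]\to\infty$.

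Next, let $p=P(A)$ and $p'=P(B)$ lie in $(0,1)$, and let $\kappa=P(A\cap B)-pp'$. A direct computation gives
\begin{equation}\label{eq:I}
I(s1_A,t1_B)=\int\frac1a\log\big(1+\kappa\,g_p(as)\,g_{p'}(at)\big)\,\dd\mu(a),\qquad g_p(x)=\frac{\ee^x-1}{1+p(\ee^x-1)}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:monotone}}

\emph{The axioms imply the representation.} For a quadratic preference and a nontrivial $A$, the value $\Phi(t1_A)$ is a polynomial of degree exactly two in $t$, and so is not monotone. Hence we are in Case 1 above, and $\Phi(X)=\E[\rho X]+\Psi(X)$.

If one lottery stochastically dominates another, the draws that define $V$ can be coupled so that the first act is larger in every state. So $\Psi$ is monotone on lotteries. Rounding preserves stochastic dominance, so $\Psi$ is monotone on all acts. The theorem just quoted gives a mixing measure $\bar\mu$.

For $P(A)>0$ we have $\Psi(1_A)\geq\bar\mu(\{\infty\})$ and $-\Psi(-1_A)\geq\bar\mu(\{-\infty\})$. Letting $P(A)\to0$ and using \eqref{eq:uc} shows that both masses vanish. Let $q=\rho+\bar\mu(\{0\})$, and let $\mu$ be the restriction of $\bar\mu$ to $\R\setminus\{0\}$. This gives \eqref{eq:rep} with the stated normalization. By \eqref{eq:Q} and monotonicity, $Q(A)\geq0$ whenever $P(A)<1$, so $q\geq0$.

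Suppose $\mu$ were symmetric, and let $P(A)=\frac12$. Since $K_a(s1_A)+K_{-a}(s1_A)=s$, the value $\Phi(s1_A)$ would be linear in $s$. Then $A\perp A$, and hence $A\perp A^c$, contrary to Axiom~\ref{ax:nondeg}.

\medskip\noindent
\emph{The representation implies the axioms.} Axioms~\ref{ax:ce} and \ref{ax:mon} are immediate, and Axiom~\ref{ax:cont} follows from dominated convergence. The null events are those of probability zero, because $\mu\neq0$ and $K_a(1_A)>0$ when $P(A)>0$. Independent acts have zero interaction. So Axioms~\ref{ax:inv}, \ref{ax:nondeg} and \ref{ax:solv} will all follow once we show that unrelated events are independent.

Suppose that $A\perp B$ and $\kappa\neq0$, so that $p,p'\in(0,1)$. Each $K_a$ is 1-Lipschitz in the supremum norm, so we may differentiate \eqref{eq:I} with respect to $t$ under the integral. At $t=0$ this gives
\[
\int g_p(as)\,\dd\mu(a)=0\quad\text{for all }s.
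\]
The function $g_p$ is bounded, with limits $1/p$ at $+\infty$ and $-1/(1-p)$ at $-\infty$. Let $\mu_+$ and $\mu_-$ be the masses of the two half-lines. Letting $s\to\pm\infty$ yields $\mu_+/p=\mu_-/(1-p)$ and $\mu_-/p=\mu_+/(1-p)$. Adding these equations gives $p=\frac12$, and so $g_p(x)=2\tanh(x/2)$.

Define a signed measure on $(0,\infty)$ by $\sigma(U)=\mu(U)-\mu(-U)$. Then $\int\tanh(as/2)\,\dd\sigma(a)=0$ for all $s>0$. Differentiating with respect to $\log s$, we obtain
\[
\int\varphi(u+\log a)\,\dd\sigma(a)=0\quad\text{for all }u\in\R,\qquad\text{where }\varphi(u)=\frac{\ee^u}{\cosh^2(\ee^u/2)}.
\]
That is, the convolution of $\varphi$ with the image of $\sigma$ under $a\mapsto-\log a$ is zero. The function $\varphi$ is positive and decays at least exponentially in both directions. Its Fourier transform is therefore real-analytic and not identically zero, and so has only isolated zeros. The Fourier transform of the image of $\sigma$ thus vanishes on a dense set, and by continuity everywhere. So $\sigma=0$, which contradicts the asymmetry of $\mu$.

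\medskip\noindent
\emph{Uniqueness.} We have shown that in any representation, $\perp$ is the independence relation of $P$. So $P$ is unique by Theorem~\ref{thm:main}. Formula \eqref{eq:Q} then determines $q$. Finally, $\mu$ is determined by applying the uniqueness part of the quoted theorem to the statistic $\Phi(X)-\E[qX]+\E[q]\E[X]$.\qed

\subsection{Proof of Proposition~\ref{prop:bets}}

Write $\Phi(t1_A)=tQ(A)+w_t(P(A))$. For $t>0$, the function $w_t$ is continuous and strictly increasing. For $p\in(0,1)$, dominated convergence gives $w_t(p)/t\to\mu((0,\infty))$ as $t\to\infty$.

(i) A balanced event $A$ is nontrivial. Dividing $\Phi(t1_A)=\Phi(t1_{A^c})$ by $t$ and letting $t\to\infty$ gives $Q(A)=Q(A^c)$. It follows that $w_t(P(A))=w_t(P(A^c))$, so $P(A)=\frac12$. All balanced events therefore have the same values of $P$ and of $Q$, and these values determine $\Phi(t1_A)$ for every $t$.

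(ii) If $q$ is constant, then bets with a positive prize are ranked by $P$, and $\Phi$ is the monotone additive statistic with mixing measure $\mu+q\delta_0$.

Suppose $q$ is not constant. The range of $(P,Q)$ is convex, is not contained in a line, and is symmetric about $(\frac12,\frac12Q(\Omega))$. So this point lies in its interior. Choose $A$ mapping to this point. For small $\delta,\eps>0$, choose $B$ with $P(B)=\frac12-\delta$ and $Q(B)=Q(A)+\eps$. If $\eps$ is small enough given $\delta$, then $1_A\succ1_B$. But $(\Phi(t1_B)-\Phi(t1_A))/t\to\eps$, so $t1_B\succ t1_A$ for large $t$.\qed

\subsection{Proof of Theorem~\ref{thm:hedging}}

Suppose the representation holds with $\mu$ concentrated on $(-\infty,0)$. The function $g_p(x)$ has the sign of $x$. So by \eqref{eq:I}, $I(s1_A,t1_B)$ has the sign of $-\kappa st$ for nontrivial $A$ and $B$. This gives Axioms~\ref{ax:hedge} and \ref{ax:stakes}, and Theorem~\ref{thm:monotone} gives the others.

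Conversely, assume the axioms. Axiom~\ref{ax:nondeg} follows from Axiom~\ref{ax:hedge}. We derive Axiom~\ref{ax:solv}.

First, every family of disjoint non-null events is countable. Otherwise there would be $M,\eps>0$, disjoint events $A_n$, and acts $X_n,Y_n$ bounded by $M$ and equal outside $A_n$, with $|\Phi(X_n)-\Phi(Y_n)|>\eps$. As $X_n-Y_n\to0$ pointwise, this contradicts Axiom~\ref{ax:cont}.

Fix $E$ and $F$. We may assume that $E$ is nontrivial, since otherwise $F'=F$ works. Let $d(G)=I(1_G,1_E)$. By Axiom~\ref{ax:hedge}, $d(G)\geq0$ for $G\subseteq E^c$, and $d(G)=I(1_G,-1_{E^c})\leq0$ for $G\subseteq E$. By Axiom~\ref{ax:stakes}, it suffices to find $F'$ of the required form with $d(F')=0$. If $d(F)=0$, take $F'=F$.

Suppose $d(F)<0$. Starting from $F\setminus E$, keep adding non-null subsets of $F$ for as long as this can be done with $d$ remaining non-negative. At countable limit stages take unions, which preserves $d\geq0$ by continuity. By the countability just shown, the process stops at a countable stage, with an event $F'$. Since $d(F')\geq0>d(F)$, the event $F\setminus F'\subseteq E$ is non-null, and so it contains disjoint non-null events $N_1,N_2,\dots$. By maximality $d(F'\cup N_n)<0$, and by continuity $d(F'\cup N_n)\to d(F')$. Hence $d(F')=0$. If $d(F)>0$, start from $F\cap E$ and reverse the inequalities.

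Theorem~\ref{thm:monotone} now gives the representation. Take disjoint events $A$ and $B$ of positive probability with $P(A\cup B)<1$. By the limit of $w_t(p)/t$ noted above, $I(t1_A,t1_B)/t\to-\mu((0,\infty))$ as $t\to\infty$. Axiom~\ref{ax:hedge} makes this limit non-negative, so $\mu((0,\infty))=0$.\qed

\end{document}
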